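# The price of tuning affine penalty weights for a single response

Claude

*Autonomous unpublished manuscript*

**Abstract:** Beran's [*IMS Collections* **9** (2013) 33–46] adaptive penalized least squares (PLS) estimator of $p$ mean vectors in $R^d$ asymptotically matches the best matrix-valued penalty weights when risk is summed over the $d$ responses. This paper determines how far that guarantee extends to each response separately. Errors are independent standard normal, means and weights are unrestricted, and regret is the unnormalized excess risk over the weights that are best for the response in question.

For balanced complete designs with tensor-product penalties and $d\ge2$, the minimax regret is found up to absolute constants. Each penalty contributes $\min\{r(d),\,d^2+d\log q\}$. Here $r(d)$ counts its positive eigenvalues, with multiplicities truncated at $d$, and $q$ counts the dyadic intervals that contain them. In a one-way layout with a difference penalty of fixed order: (a) the minimax regret has order $\min\{p,\,d^2+d\log\log p\}$, so it is $o(p)$ exactly when $d=o(\sqrt p)$; (b) every rule that chooses one set of weights for all responses has worst-case regret at least $p-d-O(1)$ for some response. For fixed $d$, one estimator attains the optimal order for all linear combinations of the responses at once. For fixed $d$ and a fixed number of penalties, simultaneous regret $O(\log p)$ is attainable in every complete design.

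*AMS subject classifications:* Primary 62J07, 62C20; secondary 62H12.

*Keywords and phrases:* minimax regret, matrix quadratic loss, aggregation, multiple penalties.

## 1. Introduction

The setting is the multivariate linear model

$$Y=CM+E. \tag{1.1}$$

The unknown $p\times d$ matrix $M$ has a row for each combination of covariate values and a column for each response. The incidence matrix $C$ assigns observations to rows of $M$. The design is complete, so $C'C$ is diagonal and invertible. It is balanced if $C'C$ is a multiple of the identity. Throughout, the entries of $E$ are independent $N(0,1)$ variables.

Beran [5] estimates $M$ by penalized least squares, attaching a $d\times d$ weight matrix to each quadratic penalty. His Theorem 6.2 shows that weights chosen by estimated risk do asymptotically as well as the best weights, for fixed $d$ and under bounds on the means and weights. The risk there is a sum over responses. An analyst who reports the responses separately may want each of them estimated about as well as any choice of weights would allow.

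We find the cost of this stronger requirement for every balanced design with tensor-product penalties and every $d\ge2$ (Theorem 6.1). The cost has a source that scalar weights lack. A slightly rotated weight matrix regresses one response on filtered versions of the others, and can do so with negligible variance. This gives the oracle about $d^2$ free coefficients and about $d$ free filter scales for a single response. No estimator can avoid paying for them, and an average of two PLS fits for each penalty pays no more in order. By contrast, a common choice of weights for all responses can be almost as poor as least squares, however it is made (Theorem 6.2).

Sections 2 and 3 define the problem. Sections 4 and 5 prepare the lower and upper bounds, which Section 6 combines. Section 7 treats unbalanced designs and simultaneous estimation of all linear combinations. Section 8 works out difference penalties, including lower bounds for bounded means.

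## 2. Candidate estimators and regret

Let $\{Q_s:s\in\mathcal S\}$ be $k$ positive semidefinite $p\times p$ penalty matrices. Put

$$Z=(C'C)^{-1/2}C'Y,\qquad \Theta=(C'C)^{1/2}M,\qquad K_s=(C'C)^{-1/2}Q_s(C'C)^{-1/2}.$$

Then $Z=\Theta+W$ is sufficient and $W$ has independent $N(0,1)$ entries. Under quadratic loss, estimating $CMv$ is equivalent to estimating $\Theta v$. Write $z,\theta,w$ for the vectorizations of $Z,\Theta,W$. The Euclidean and Frobenius norms are $|\cdot|$ and the spectral norm is $\|\cdot\|$. The letter $c$ denotes positive absolute constants, and $e_1,e_2,\ldots$ are coordinate vectors.

For positive semidefinite $d\times d$ weights $N=\{N_s\}$, the *candidate PLS estimator* of $\theta$ in [5] is $S(N)z$, where

$$S(N)=\Big[I_{pd}+\sum_{s\in\mathcal S}N_s\otimes K_s\Big]^{-1}. \tag{2.1}$$

Let $\mathcal F$ be the set of all these matrices. Each has spectral norm at most one. For $v\in R^d$ and a $pd\times pd$ matrix $A$, put $J_v=v'\otimes I_p$ and $A_v=J_vA$. Thus $A_vz$ is the estimator of $\Theta v$ induced by $Az$. The *oracle risk* in direction $v$ is

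$$R^*(\Theta,v)=\inf_{F\in\mathcal F}\mathrm E|F_vz-\Theta v|^2. \tag{2.2}$$

The *minimax regret for one response* is

$$\rho=\inf_{\hat\mu}\ \sup_{\Theta}\ \big\{\mathrm E|\hat\mu-\Theta e_1|^2-R^*(\Theta,e_1)\big\}, \tag{2.3}$$

where $\hat\mu$ ranges over all estimators. By rotation, any unit vector may replace $e_1$. Risks are not divided by $p$. Least squares therefore has risk $p$ for each response, and adaptation in the sense of [5] means regret $o(p)$.

When $d=1$ and there is one penalty, the candidates are ordered linear smoothers (Kneip [8]). Bellec and Yang [3] showed that aggregation over any finite grid of weights then has regret bounded by an absolute constant, whatever the penalty. For finite lists of linear estimators, aggregation bounds are logarithmic in the length of the list (Dalalyan and Salmon [6], Bellec [2]). For $d>1$, Beran [4, 5] and Solnon, Arlot and Bach [13] treat the summed risk. The last paper allows an unknown error covariance, with weight matrices that are polynomially many or simultaneously diagonalizable.

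Comparing risks in every direction $v$ amounts to using matrix quadratic loss (Matsuda and Strawderman [11]). The closest earlier result is Theorem 3.1 of Matsuda [10], which we also use. Let $X$ be an $m\times d$ matrix with independent normal entries of variance one and mean $\Xi$, where $m>d+1$. The Efron–Morris [7] estimator $\hat\Xi=X[I_d-(m-d-1)(X'X)^{-1}]$ satisfies

$$\mathrm E|(\hat\Xi-\Xi)v|^2\le \mathrm E|(XG-\Xi)v|^2+2(d+1) \tag{2.4}$$

for every $d\times d$ matrix $G$ and unit vector $v$. This covers a penalty with a single positive eigenvalue, as arises for nominal covariates in a balanced design. Theorem 6.1 shows that the order in (2.4) is sharp and finds the order for every other spectrum.

## 3. Orthogonal penalties

Call the penalties *orthogonal* if $K_sK_t=0$ whenever $s\ne t$. In a balanced design, the tensor-product penalties of [5, Section 4.2] are orthogonal for every choice of annihilators, because they act on distinct MANOVA subspaces. We discard penalties that are zero.

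In the orthogonal case, rotate the rows of $Z$ to a common eigenbasis. The rows split into one *block* for each $s$, of size $\operatorname{rank}K_s$, and $p_0\ge 0$ unpenalized rows. If row $i$ lies in block $s$ and has eigenvalue $\gamma_i>0$, its candidate fit is $Z_i(I_d+\gamma_iN_s)^{-1}$. The risk for the first response in that row is

$$(\Theta_ix_i-\Theta_{i1})^2+|x_i|^2,\qquad x_i=(I_d+\gamma_iN_s)^{-1}e_1. \tag{3.1}$$

Unpenalized rows are left unchanged. Since the weights vary separately, the oracle risk in a unit direction is $p_0$ plus the sum of the oracle risks of the blocks.

Two features of a spectrum will matter. If the distinct positive eigenvalues of $K_s$ have multiplicities $m_1,m_2,\ldots$, define

$$r_s(d)=\sum_j\min(m_j,d). \tag{3.2}$$

An *octave* is an interval $[2^j,2^{j+1})$ with $j$ an integer. Let $q_s$ be the number of octaves that contain an eigenvalue of $K_s$.

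## 4. Borrowing from other responses

This section concerns one block, with eigenvalues $\gamma_1,\ldots,\gamma_r>0$, and drops the subscript $s$. Assume $d\ge2$ and put $h=\lfloor d/2\rfloor$.

**Lemma 4.1.** *Let $X$ be an $r\times h$ matrix, let $b_1,\ldots,b_h\in R^h$ and let $\lambda_1,\ldots,\lambda_h>0$. Define $f\in R^r$ by*

$$f_i=\sum_{l=1}^h\frac{X_ib_l}{1+\lambda_l\gamma_i}. \tag{4.1}$$

*For the $r\times d$ mean matrix $\Theta=[\,f,\ BX,\ 0\,]$, the oracle risk $R^*(\Theta,e_1)$ tends to zero as $B\to\infty$.*

*Proof.* If all $b_l$ vanish, take $N=tI_d$ and let $t\to\infty$. Otherwise let $\kappa^2$ be the largest eigenvalue of their Gram matrix $G$. The matrix $\kappa^2I_h-G$ is positive semidefinite with rank at most $h-1$, so it is the Gram matrix of some $\tilde b_1,\ldots,\tilde b_h\in R^{h-1}$. Because $2h\le d$, the vectors $g_l=\kappa^{-1}(0,b_l',\tilde b_l')'$ fit in $R^d$, after padding with a zero if necessary. They are orthonormal and orthogonal to $e_1$.

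Put $g=\sum_lg_l$ and $\epsilon=\kappa/B$. The vectors

$$u_l=\exp\{\epsilon(e_1g'-ge_1')\}\,g_l=g_l+\epsilon e_1+O(\epsilon^2)$$

are again orthonormal. Let $N$ have eigenvalue $\lambda_l$ on $u_l$ and eigenvalue $t$ on the orthogonal complement of these vectors. As $t\to\infty$, the vector $x_i$ in (3.1) tends to

$$\sum_l\frac{u_l\,u_l'e_1}{1+\lambda_l\gamma_i}=\epsilon\sum_l\frac{g_l}{1+\lambda_l\gamma_i}+O(\epsilon^2).$$

For this limit, $|x_i|=O(1/B)$ and $\Theta_ix_i=f_i+O(1/B)$. Now sum (3.1) over $i$. □

Fix $X$ and place a prior on vectors of the form (4.1). The other columns of $Z$ carry no information about $f$. The oracle risk is at most $r$, so its prior mean tends to zero by dominated convergence. Hence, as $B\to\infty$, the Bayes regret tends to the Bayes risk for estimating $f$ from one $N(f,I_r)$ observation.

**Lemma 4.2.** *The supremum over priors of the Bayes regret in the block is at least $\min\{r(h),h^2\}$. It is also at least $c\min\{r(d),\,d^2+d\log q\}$.*

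*Proof.* We first vary the coefficients $b_l$. Take $\min(m_j,h)$ rows from the $j$-th eigenspace and list them with equal eigenvalues adjacent. Keep the first $n=\min\{r(h),h^2\}$ and deal them cyclically into $h$ groups. Each group has at most $h$ rows, with distinct eigenvalues. Set $X_i=e_a'$ on group $a$ and $X_i=0$ on unused rows.

Fix distinct $\lambda_l$. On each group, the matrix with entries $(1+\lambda_l\gamma_i)^{-1}$ is a Cauchy matrix up to row scaling, so it has full row rank. Different groups use different coordinates of the $b_l$. Thus (4.1) takes arbitrary values on the $n$ chosen rows. Normal priors with variance tending to infinity give Bayes risk tending to $n$. Since $h\ge d/3$, we have $n\ge\min\{r(d),d^2\}/9$. This proves the first claim, and also the second when $q\le(9d)^2$.

For $q>(9d)^2$ we also vary the scales $\lambda_l$. Take one row from every ninth occupied octave. From these rows form $h$ disjoint groups of size $n=\lfloor q/(9h)\rfloor\ge\sqrt q$. Set $X_i=\sqrt{\gamma_i}\,e_a'$ on group $a$ and zero elsewhere. Label the eigenvalues of one group $\gamma_1<\cdots<\gamma_n$. Their successive ratios exceed $256$. The choice $\lambda_a=1/\gamma_j$, $b_a=2\alpha\gamma_j^{-1/2}e_a$ makes $f$ equal to $\alpha\psi_j$ on that group, where

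$$\psi_j(i)=\frac{2\sqrt{\gamma_i\gamma_j}}{\gamma_i+\gamma_j},\qquad \psi_j(j)=1,\qquad 0\le\psi_j(i)\le2\cdot16^{-|i-j|}. \tag{4.2}$$

The choice $b_a=0$ gives $\psi_0=0$. By (4.2), $|\psi_j|^2\le2$, and $\psi_0,\ldots,\psi_n$ are at mutual distances at least one.

Choose $j$ uniformly from $\{0,\ldots,n\}$ and put $\alpha^2=\frac14\log(n+1)$. Let $P_j=N(\alpha\psi_j,I_n)$. For any partition $\{T_j\}$ of the sample space, two applications of the Cauchy–Schwarz inequality give

$$\frac1{n+1}\sum_jP_j(T_j)\le\frac{e^{\alpha^2}}{n+1}\sum_jP_0(T_j)^{1/2}\le(n+1)^{-1/4}<0.85.$$

Every estimator therefore errs by at least $\alpha/2$ with probability at least $0.15$. The Bayes risk in the group is at least $c\log(n+1)$. Independent choices in the $h$ groups give Bayes risk at least $c\,d\log q$. The better of the two constructions proves the second claim. □

## 5. Averaging two fits

The upper bounds rest on the complexity of the cones

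$$\mathcal D_m=\Big\{\sum_{j=1}^mF^j_{v_j}:\ F^j\in\mathcal F,\ v_j\in R^d\Big\}.$$

For a $p\times pd$ matrix $D$, a mean $\theta$ and a number $\tau\ge1$, put

$$\sigma(D)^2=|D\theta|^2+|D|^2=\mathrm E|Dz|^2,\qquad \|D\|_*=\max\{\sigma(D),\tau\|D\|\}.$$

Say that a cone has *size* $H\ge1$ if the following holds for all $\theta$, all $\tau$ and all integers $j\ge1$. Its intersection with the unit ball of $\|\cdot\|_*$ is a union of at most $e^{Hj}$ sets of diameter at most $2^{-j}$.

### 5.1. Covering the candidates

We use two standard facts. By John's theorem, an $a$-dimensional normed space has coordinates in which the Euclidean norm lies between the given norm and $\sqrt a$ times it. Also, $L$ polynomials of degree at most $\delta$ in $n$ variables have at most $(50\delta L)^n$ sign patterns [9, Theorem 6.2.1].

**Lemma 5.1.** *Consider a map from a subset of $R^n$ into an $a$-dimensional normed space. Suppose its coordinates are $P_i/P_0$, where the polynomials have degree at most $\delta$ and $P_0>0$ on the domain. For $0<\epsilon\le1$, the part of its image in the unit ball is a union of at most $(250\,\delta a^2/\epsilon)^n$ sets of diameter at most $\epsilon$.*

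*Proof.* Use John's coordinates and consider the polynomials $P_i-j\epsilon a^{-1/2}P_0$ for integers $|j|\le a/\epsilon+1$. There are at most $5a^2/\epsilon$ of them. Two image points in the unit ball with the same sign pattern differ by at most $\epsilon a^{-1/2}$ in each coordinate. □

**Lemma 5.2.** *(a) For any complete design and penalties, $\mathcal D_m$ has size $c\,mkd^2\log(2mpd)$.*

*(b) For a single block whose eigenvalues occupy $q$ octaves, $\mathcal D_m$ has size $c\,md\{d+\log(mdq)\}$.*

*Proof.* (a) Apply Lemma 5.1, with the weights and the vectors $v_j$ as parameters. By Cramer's rule we may take $n\le2mkd^2$, $\delta=mpd$ and $a=p^2d$.

(b) Put $\ell=md$ and $\epsilon=2^{-j}$. By the spectral theorem, each $D\in\mathcal D_m$ acts by

$$(Dz)_i=\frac{Z_iP(\gamma_i)}{\prod_{l=1}^{\ell}(1+\lambda_l\gamma_i)}, \tag{5.1}$$

where $\lambda_l\ge0$ and $P$ is an $R^d$-valued polynomial of degree less than $\ell$. The numerators define a linear space of matrices, of dimension $n\le\ell d$.

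Consider one factor $1+\lambda\gamma$. Call an occupied octave low if its left endpoint is at most $1/\lambda$, and high otherwise. There are at most $q+1$ such splits. Let $\gamma_-$ be the largest low eigenvalue and $\gamma_+$ the smallest high one, when they exist. Then

$$1+\lambda\gamma=\begin{cases}1+\xi\gamma/\gamma_-&\text{on low rows},\\ \lambda\gamma\,(1+\xi'\gamma_+/\gamma)&\text{on high rows},\end{cases}$$

with $\xi\in[0,2]$ and $\xi'\in[0,1]$. Round $\xi$ and $\xi'$ down to multiples of $\epsilon/(10\ell)$, leaving the multiplier $\lambda$ on the high rows unchanged. Doing so in all $\ell$ factors changes each denominator in (5.1) by a ratio within $e^{\pm\epsilon/10}$. We have $\|\Delta D\|_*\le\|\Delta\|\,\|D\|_*$ for every square matrix $\Delta$. Hence a matrix $D$ in the unit ball moves by at most $\epsilon/9$, to a matrix $\tilde D$ with $\|\tilde D\|_*\le2$. The splits and rounded values can be chosen in at most

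$$\{(q+1)(30\ell/\epsilon)^2\}^{\ell} \tag{5.2}$$

ways.

Fix one such choice. The splits divide the rows into at most $\ell+1$ runs, with coordinate projections $\Pi_0,\ldots,\Pi_\ell$. The product of the unrounded multipliers is constant on each run. So $\tilde D$ lies in one of the spaces

$$V_t=\Big(\sum_lt_l\Pi_l\Big)V,\qquad t\in(0,\infty)^{\ell+1},$$

where $V$ is a fixed space of dimension $n$. All these spaces lie in $\sum_l\Pi_lV$, which has dimension $a\le(\ell+1)n$. Give that space John's coordinates for $\|\cdot\|_*$.

The orthogonal projection onto $V_t$ is $G(G'G)^{-1}G'$, where the $a\times n$ matrix $G$ is linear in $t$ and has full column rank. Apply Lemma 5.1 to these projections, with the spectral norm, degree $2n$ and accuracy $\epsilon/(18\sqrt a)$. It yields at most $(2\ell d/\epsilon)^{c\ell}$ representative spaces. Each $\tilde D$ is within $\epsilon/9$ of a point of norm at most 3 in one of them. By volume comparison, that ball of radius 3 has an $\epsilon/9$-net with at most $(55/\epsilon)^n$ points.

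We have covered the unit ball of $\mathcal D_m$ by balls of radius $\epsilon/3$. Multiplying the last two counts by (5.2) and taking logarithms proves (b). □

### 5.2. Loss and estimated risk

Define the loss and the Mallows-type estimated risk in direction $v$ by

$$L_v(A)=|A_vz-\Theta v|^2,\qquad \hat r_v(A)=|A_vz-Zv|^2+2\operatorname{tr}(J_v'A_v)-p|v|^2.$$

Put $\zeta_v(D)=(Wv)'Dz-\operatorname{tr}(J_v'D)$. Expanding the squares gives

$$L_v(A)-L_v(F)=\hat r_v(A)-\hat r_v(F)+2\zeta_v(A_v-F_v). \tag{5.3}$$

**Lemma 5.3.** *Let $\mathcal D_m$ have size $H$, let $|v|=1$ and let $u\ge10H$. With probability at least $1-e^{-u/2}$,*

$$|\zeta_v(D)|\le c\,\big(\sqrt u\,|Dz|+u\|D\|\big)\qquad\text{for all }D\in\mathcal D_m.$$

*Proof.* For fixed $G$ and $b$, the Gaussian tail bound and the Hanson–Wright inequality [12] give

$$|w'Gw-\operatorname{tr}G+b'w|\le c\{\sqrt u\,(|G|+|b|)+u\|G\|\} \tag{5.4}$$

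with probability at least $1-4e^{-u}$. Put $\chi(D)=|Dz|^2-\sigma(D)^2$. Fix $D,\tilde D$ in the unit ball and write $D_\pm=D\pm\tilde D$. Apply (5.4) first with $G=J_v'D_-$ and $b=J_v'D_-\theta$, and then with $G=D_-'D_+$ and $b=(G+G')\theta$. Outside an event of probability $8e^{-u}$,

$$|\zeta_v(D)-\zeta_v(\tilde D)|\le c\Big(\sqrt u+\frac u\tau\Big)\|D_-\|_*,\qquad |\chi(D)-\chi(\tilde D)|\le c\Big(\frac{\sqrt u}\tau+\frac u{\tau^2}\Big)\|D_-\|_*.$$

Join each point of the unit ball of $\mathcal D_m$ to $0$ by a chain of representatives of the covering sets. At level $j$ there are at most $e^{2Hj}$ links, each of length at most $3\cdot2^{-j}$. Use the preceding bounds with $ju$ in place of $u$. The total failure probability is at most $8\sum_{j\ge1}e^{-j(u-2H)}\le e^{-u/2}$.

Take $\tau$ to be a large absolute multiple of $\sqrt u$. Summing along the chains gives $|\zeta_v|\le c\sqrt u$ and $|\chi|\le1/2$ on the unit ball. By homogeneity, every $D\in\mathcal D_m$ satisfies

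$$|\zeta_v(D)|\le c\sqrt u\,\|D\|_*,\qquad \sigma(D)^2\le|Dz|^2+\tfrac12\|D\|_*^2.$$

The second inequality implies $\|D\|_*\le\sqrt2\,|Dz|+\tau\|D\|$. Insert this in the first. □

### 5.3. An oracle inequality

The following two-step construction adapts Audibert's [1] star algorithm. It is stated so as to serve both for one direction and for all directions.

**Proposition 5.4.** *Let $\mathcal V$ be a set of unit vectors spanning a space of dimension $d'$, and let $\mathcal D_m$ have size $H$. Suppose that data-dependent matrices $A^1,A^2$ satisfy, for all $F\in\mathcal F$ and $v\in\mathcal V$,*

$$\begin{aligned}\hat r_v(A^1)+H\|A^1_v\|^2&\le\hat r_v(F)+\kappa H,\\ \hat r_v\big(\tfrac12(A^1+A^2)\big)+H\|A^2_v\|^2&\le\hat r_v\big(\tfrac12(A^1+F)\big)+\kappa H.\end{aligned} \tag{5.5}$$

*Put $A=\frac34A^1+\frac14A^2$, and suppose that $A_v-F_v\in\mathcal D_m$ for all such $F$ and $v$. Then, for every $\Theta$,*

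$$\mathrm E\sup_{F\in\mathcal F,\ v\in\mathcal V}\{L_v(A)-L_v(F)\}\le c(\kappa,d')\,H.$$

*Proof.* Fix $F$ and $v$, and write $\delta(X,X')=|(X_v-X'_v)z|^2$. At the midpoint of two matrices $X$ and $X'$, the function $\hat r_v$ equals the mean of its two values minus $\delta(X,X')/4$. The matrix $A$ is the midpoint of $A^1$ and $(A^1+A^2)/2$. So the second line of (5.5) gives

$$\hat r_v(A)\le\tfrac34\hat r_v(A^1)+\tfrac14\hat r_v(F)-\delta(A,A^1)-\tfrac18\delta(A^1,F)+\tfrac12\kappa H-\tfrac12H\|A_v^2\|^2.$$

Put $D=A_v-F_v$. The first line of (5.5), convexity of $\|\cdot\|^2$ and the inequality $(x+y)^2\le9(x^2+y^2/8)$ yield

$$\hat r_v(A)-\hat r_v(F)\le\tfrac54\kappa H-\tfrac19|Dz|^2-H\|A_v\|^2. \tag{5.6}$$

Apply Lemma 5.3 to an orthonormal basis of the span of $\mathcal V$. For fixed $D$, the function $\zeta_v(D)$ is linear in $v$. Also $\|D\|\le\|A_v\|+1$. Thus, with probability at least $1-d'e^{-u/2}$, for all $F$ and $v$,

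$$2|\zeta_v(D)|\le\tfrac19|Dz|^2+H\|A_v\|^2+c\,d'(u+u^2/H).$$

Combine this with (5.3) and (5.6), and integrate the tail bound over $u\ge10H$. □

For $\mathcal V=\{e_1\}$ the construction is direct. Choose $A^1\in\mathcal F$ to minimize $\hat r_{e_1}$ to within $H$. Then choose $A^2\in\mathcal F$ to minimize $\hat r_{e_1}((A^1+A^2)/2)$ to within $H$. Taking the first qualifying member of a countable dense subset makes each choice measurable. The hypotheses hold with $\kappa=2$ and $m=3$. Therefore

$$\rho\le cH\quad\text{whenever }\mathcal D_3\text{ has size }H. \tag{5.7}$$

## 6. Minimax theory

Both theorems in this section hold for every $p$.

**Theorem 6.1.** *Suppose that the penalties are orthogonal and $d\ge2$. There are absolute constants $c_1,c_2>0$ such that*

$$c_1\sum_{s}\min\{r_s(d),\,d^2+d\log q_s\}\ \le\ \rho\ \le\ c_2\sum_{s}\min\{r_s(d),\,d^2+d\log q_s\}. \tag{6.1}$$

*Suppose in addition that each $K_s$ has rank at most $\lfloor d/2\rfloor^2$ and positive eigenvalues of multiplicity at most $\lfloor d/2\rfloor$. Then $\rho=\sum_s\operatorname{rank}K_s$, and least squares attains this regret.*

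*Proof.* For the lower bound, use the priors of Lemma 4.2 independently in the blocks. On the unpenalized rows use normal priors with variance tending to infinity, whose Bayes regret tends to zero. Bayes regrets add under a product prior. This proves the left side of (6.1).

For the upper bound, treat the blocks separately and use least squares on the unpenalized rows. In block $s$, (5.7) and Lemma 5.2(b) give regret at most $c(d^2+d\log q_s)$. Alternatively, use the Efron–Morris estimator on each eigenspace of dimension greater than $d+1$, and least squares on the others. By (2.4), this has regret at most $3r_s(d)$. Choose the method with the smaller bound.

Under the additional hypothesis, the first claim of Lemma 4.2 gives $\rho\ge\sum_s\operatorname{rank}K_s=p-p_0$. Least squares has regret at most $p-p_0$ because $R^*\ge p_0$. □

Thus the bounded cost of tuning one scalar weight is lost as soon as there are two responses. With $d=2$ and one penalty, the cost has order $\log(1+q)$, which can be as large as $\log p$.

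Estimating the columns of $\Theta$ one at a time attains the upper bound in (6.1) for all $d$ responses. The result is generally not a PLS fit. The next theorem shows that it cannot be replaced by one.

**Theorem 6.2.** *Suppose that the penalties are orthogonal and $d\ge2$. Suppose also that some $K_s$ has rank $r\ge d$ and at least two distinct positive eigenvalues. Then every data-based choice of weights $\hat N$ satisfies*

$$\sup_\Theta\ \max_{1\le j\le d}\ \big\{\mathrm EL_{e_j}(S(\hat N))-R^*(\Theta,e_j)\big\}\ \ge\ r-d. \tag{6.2}$$

*Proof.* Label the rows of block $s$ so that $\gamma_1$ is the largest eigenvalue and $\gamma_2<\gamma_1$. Fix $0<\phi<\pi/2$ and put

$$u=(\sin\phi,\cos\phi,0,\ldots,0)',\qquad a_i=(1+\gamma_i/\gamma_1)^{-1}.$$

Let $G$ be the $d\times d$ matrix with rows

$$G_i=(a_i\sin\phi\cos\phi,\ 1-a_i\sin^2\phi,\ 0,\ldots,0)\quad(i=1,2),\qquad G_i=e_i'\quad(i>2).$$

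Its determinant is $(a_1-a_2)\sin\phi\cos\phi\ne0$. Let $\Theta$ equal $BG$ on the first $d$ rows of the block and zero elsewhere.

Give $N_s$ the eigenvalue $1/\gamma_1$ on $u$. Let its other eigenvalues, and those of all other weights, tend to infinity. In (3.1) this gives $x_i=a_i\sin\phi\,u$, and every row has zero bias. Hence

$$R^*(\Theta,e_1)\le p_0+r\sin^2\phi. \tag{6.3}$$

Let $\hat\Theta$ be the fit produced by $\hat N$. If some response has regret above $r$ at this $\Theta$, we are done. Otherwise $\mathrm E|\hat\Theta-\Theta|^2\le2pd$, since $R^*\le p$.

Put $T_i=I_d-(I_d+\gamma_i\hat N_s)^{-1}$. These matrices commute and satisfy $(\gamma_i/\gamma_1)T_1\preceq T_i\preceq T_1$. The error in row $i$ is $W_i(I_d-T_i)-\Theta_iT_i$. Let $\omega>0$ be the least singular value of $G$ multiplied by $\min_{i\le d}\gamma_i/\gamma_1$. Then

$$B\omega\|T_1\|\le\Big(\sum_{i\le d}|\Theta_iT_i|^2\Big)^{1/2}\le|\hat\Theta-\Theta|+|W|.$$

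It follows that $(\mathrm E\|T_1\|^2)^{1/2}\le3\sqrt{pd}/(B\omega)$.

In each of the other $r-d$ rows of the block, the loss for the first response is

$$(W_{i1}-W_iT_ie_1)^2\ge W_{i1}^2-2\|T_1\|\,|W_i|^2.$$

We have $\mathrm E|W_i|^4\le(d+1)^2$, and the unpenalized rows contribute risk $p_0$. By the Cauchy–Schwarz inequality and (6.3), the regret for the first response is at least

$$(r-d)\Big\{1-\frac{6(d+1)\sqrt{pd}}{B\omega}\Big\}-r\sin^2\phi. \tag{6.4}$$

Let $B\to\infty$ and then $\phi\to0$. □

With a single penalty, least squares has regret at most $r$. Under the hypotheses of Theorem 6.2, no rule for choosing common weights improves on that by more than $d$. This includes minimization of estimated risk.

## 7. Extensions

We now allow arbitrary complete designs and ask one estimator to serve for all linear combinations of the responses. Define

$$\bar\rho=\inf_{\hat\Theta}\ \sup_{\Theta}\ \sup_{|v|=1}\ \big\{\mathrm E|(\hat\Theta-\Theta)v|^2-R^*(\Theta,v)\big\}\ \ge\ \rho.$$

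### 7.1. Combining fits across directions

The best fit in direction $v$ need not be linear in $v$, whereas $\hat\Theta v$ must be. The next lemma reconciles all directions using a bounded number of fits. The number $d(d+1)/2$ enters as it does in the Carathéodory bound for optimal designs. Let $\mathcal A$ be the set of matrices

$$\sum_{j=1}^{d(d+1)/2}(B_j'\otimes I_p)F^j,\qquad F^j\in\mathcal F,\quad B_j\in R^{d\times d}.$$

**Lemma 7.1.** *Fix $z$ and $H>0$. Let $\varphi_v(A)=\alpha|A_vz|^2+\beta(A_v,v)+v'Gv$, where $\alpha\ge0$ and $\beta$ is bilinear. There is an $A\in\mathcal A$ such that, for every unit vector $v$,*

$$\varphi_v(A)+H\|A_v\|^2\le\inf_{F\in\mathcal F}\varphi_v(F)+(d+\tfrac12)H.$$

*Proof.* The function $\psi(v)=\inf_F\varphi_v(F)$ is Lipschitz on the unit sphere. Let $\mathcal U$ be a finite $\epsilon$-net of the sphere, with $\epsilon<1/4$. For each $v\in\mathcal U$, choose $F^v\in\mathcal F$ with $\varphi_v(F^v)\le\psi(v)+\epsilon$, and choose a number $y_v$ within $\epsilon$ of $\psi(v)$. By avoiding finitely many proper subspaces of $R^{\mathcal U}$, we can ensure that no symmetric $T$ satisfies $v'Tv=y_v$ at more than $d(d+1)/2$ points of $\mathcal U$.

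For a probability vector $\mu$ on $\mathcal U$, define $\Gamma$ and $A$ by

$$\Gamma=\Big(\sum_v\mu_vvv'+\epsilon I_d\Big)^{-1},\qquad A_x=\sum_v\mu_v\,(v'\Gamma x)\,F^v_v\quad(x\in R^d).$$

The Cauchy–Schwarz inequality gives $\|A_x\|^2\le x'\Gamma x$. Let $T_\mu$ be the symmetric matrix of the quadratic form $x\mapsto\varphi_x(A)+Hx'\Gamma x$. It is continuous in $\mu$. Implied constants below do not depend on $\epsilon$ or $\mu$. For unit $x$ we have $\varphi_x(A)\ge-O(1+\|A_x\|)$, so $T_\mu\succeq-O(1)I_d$.

The map $x\mapsto A_x$ is a weighted least squares linear fit. Its data are the pairs $(v,F_v^v)$ with weights $\mu_v$ and the pairs $(e_j,0)$ with weights $\epsilon$. By the normal equations, replacing the data by fitted values preserves the weighted sum of the bilinear terms. It does not increase the weighted sum of the squared terms. Therefore

$$\operatorname{tr}(\Gamma^{-1}T_\mu)\le\sum_v\mu_v\varphi_v(F^v)+\epsilon\operatorname{tr}G+dH.$$

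Together with the lower bound on $T_\mu$, this gives

$$\sum_v\mu_v\,(v'T_\mu v-y_v)\le dH+O(\epsilon). \tag{7.1}$$

Associate with $\mu$ the set of probability vectors supported on the maximizers of $v'T_\mu v-y_v$. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem provides a fixed point $\mu$. By (7.1), the maximum $t$ at this $\mu$ is at most $dH+O(\epsilon)$. On the support of $\mu$ we have $v'(T_\mu-tI_d)v=y_v$. The support therefore has at most $d(d+1)/2$ points, and $A\in\mathcal A$.

Finally, $|v'T_\mu v|=O(1)$ on $\mathcal U$, so $\|T_\mu\|=O(1)$. Hence $x'T_\mu x\le\psi(x)+dH+O(\epsilon)$ on the whole sphere. Take $\epsilon$ small. □

### 7.2. Simultaneous regret and unbalanced designs

**Theorem 7.2.** *Let $c(d)$ denote constants that depend only on $d$.*

*(a) For any complete design and any $k$ penalties,*

$$\rho\le c\,kd^2\log(2pd),\qquad \bar\rho\le c(d)\,k\log(2p).$$

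*(b) For orthogonal penalties and $d\ge2$,*

$$c_1\sum_s\log(1+q_s)\le\rho\le\bar\rho\le c(d)\sum_s\log(1+q_s).$$

*Proof.* The bound on $\rho$ in (a) follows from (5.7) and Lemma 5.2(a).

For $\bar\rho$, put $m=d(d+1)+1$ and let $\mathcal D_m$ have size $H$. Apply Lemma 7.1 to $\varphi_v(A)=\hat r_v(A)$ to obtain $A^1$. Apply it again to $\varphi_v(A)=\hat r_v((A^1+A)/2)$ to obtain $A^2$. Then (5.5) holds on the whole sphere with $\kappa=d+1$. The spare $H/2$ at each step permits a measurable choice from a countable dense subset of $\mathcal A$. For $A=\frac34A^1+\frac14A^2$ we have $A_v-F_v\in\mathcal D_m$, so Proposition 5.4 gives $\bar\rho\le c(d)H$.

Lemma 5.2(a) now proves (a). Applying the construction block by block, with Lemma 5.2(b), proves the upper bound in (b). The lower bound follows from Theorem 6.1 because $r_s(d)\ge q_s$. □

Summing over coordinate directions and dividing by $p$ recovers the oracle bound for total risk in [5], with remainder $O(p^{-1}\log p)$ for fixed $d$ and $k$. The estimator is different and the errors are Gaussian, but no bound on the means or weights is needed. For fixed $d\ge2$, a penalty with eigenvalues $2,4,8,\ldots$ shows that the order $\log p$ in (a) cannot be improved. We have not determined the best dependence of $\bar\rho$ on $d$, and we make no claim about computational cost.

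## 8. Example: difference penalties

Consider a balanced one-way layout. Take the penalty on the overall mean together with $Q=\Delta'\Delta$, where $\Delta$ is the difference matrix of fixed order $h_0\ge1$. The vineyard analysis in [5] uses $h_0=2$. Constants in this section may depend on $h_0$, and $p$ is assumed large.

The cyclic difference matrix has $h_0$ more rows than $\Delta$. The eigenvalues of its Gram matrix, in increasing order, are $\nu_i=\{2\sin(\pi\lfloor i/2\rfloor/p)\}^{2h_0}$. By interlacing, the ordered eigenvalues of $Q$ satisfy

$$\nu_{i-h_0}\le\gamma_i\le\nu_i\qquad(i>h_0). \tag{8.1}$$

Thus $\gamma_i\asymp(i/p)^{2h_0}$ for $i\ge h_0+2$, and no multiplicity exceeds $h_0+2$. The rank is $p-h_0$. It follows that $r(d)\asymp p$ and $q\asymp\log p$. Theorems 6.1, 6.2 and 7.2 give the following.

**Corollary 8.1.** *In this layout, uniformly over $d\ge2$,*

$$\rho\asymp\min\{p,\ d^2+d\log\log p\}.$$

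*In particular, $\rho=o(p)$ if and only if $d=o(\sqrt p)$. Least squares attains $\rho$ exactly when $d\ge2\sqrt p+2$. For fixed $d\ge2$, $\bar\rho$ has order $\log\log p$, while every common choice of weights has worst-case regret at least $p-h_0-d$ for some response.*

These statements use unrestricted means. For fixed $d$, both lower bounds survive the restriction $|\Theta|^2\le ap$ imposed in [5].

**Proposition 8.2.** *Fix $d\ge2$ in this layout, and restrict the suprema to $|\Theta|^2\le ap$.*

*(a) For every $a>0$, the minimax regret (2.3) still has order $\log\log p$.*

*(b) For every $\epsilon>0$ there is an $a<\infty$ such that, for all large $p$ and every $\hat N$, the left side of (6.2) is at least $(1-\epsilon)p$.*

*Proof.* (a) Only the lower bound needs proof. Use one group in the second construction of Lemma 4.2, drawn from the rows $h_0+2\le i\le p^{1/(8h_0)}$. By (8.1) it can have $n\asymp\log p$ members. Let $\gamma_*$ be its least eigenvalue and take $B=p^{1/4}\gamma_*^{-1/2}$. On the group, the first two columns of $\Theta$ are $\alpha\psi_j(i)$ and $B\sqrt{\gamma_i}$. All other entries are zero. The eigenvalues in the group increase geometrically and are $O(p^{1/4}\gamma_*)$, so $|\Theta|^2=O(p^{3/4})$.

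For $j\ne0$, choose $\phi\le\pi/4$ with $\sin\phi\cos\phi=2\alpha/(B\sqrt{\gamma_j})$. Use the limiting filter

$$x_i=\frac{\sin\phi}{1+\gamma_i/\gamma_j}\,(\sin\phi,\cos\phi,0,\ldots,0)'.$$

Its squared bias is at most $2\alpha^2\sin^4\phi$. Its variance on the block is $\sin^2\phi\sum_i(1+\gamma_i/\gamma_j)^{-2}$. Here $\sin^2\phi=O(\alpha^2p^{-1/2})$, and the sum is $O(p^{1/8})$ by (8.1). Thus $R^*(\Theta,e_1)\le h_0+o(1)$. The zero filter gives the same bound for $j=0$. The Bayes risk is at least $c\log(n+1)$, which proves (a).

(b) In the proof of Theorem 6.2, (8.1) lets us choose rows $2,\ldots,d$ with eigenvalues between one quarter and one half of the largest. Then $\omega$ is bounded below by a positive number depending only on $\phi$. Choose $\sin^2\phi<\epsilon/3$, and then $B=B_0\sqrt p$ with $B_0$ large. The bound (6.4) exceeds $(1-\epsilon)p$ for large $p$, and $|\Theta|^2\le dB_0^2p$. □

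For each $p$, finitely many finite weight matrices reproduce these oracle risks to any desired accuracy. They satisfy any prescribed bound on the weights once the penalties are multiplied by a suitable factor depending on $p$. We do not claim the lower bounds when both the penalties and the weights are uniformly bounded. Nor do we claim that the threshold $d=o(\sqrt p)$ is necessary for bounded means.
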